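\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bd}{{\bf d}}
\newcommand{\br}{{\bf r}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}^{n-1}}
\newcommand{\la}{\lambda}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\bf An Elementary Convergence Proof for the Geometric Proximal Gradient Method for Sparse Least Squares on the Simplex}
\author{Claude}
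\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiao and Bai treat sparse least squares regression on the probability simplex by applying a proximal gradient method to an $\ell_1$ regularized problem on the unit sphere. Using the Kurdyka--{\L}ojasiewicz inequality, they show that the whole sequence of iterates converges to a critical point if the regularization parameter is eventually constant. We prove the same theorem by linear algebra and elementary calculus. The key observation is that the stationarity equations have only finitely many solutions, for all data and every positive regularization parameter. The proof also covers the versions of the method for stochastic matrices.
\end{abstract}

\noindent{\bf Keywords.} Sparse least squares, probability simplex, proximal gradient method, finiteness of stationary points

\section{Introduction}\label{sec1}
This paper concerns the computation of sparse solutions of
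\begin{equation}\label{ls}
\min_{\bx\in\R^n}\ \frac12\|A\bx-\bb\|^2\qquad\mbox{s.t.}\quad x_1+\cdots+x_n=1,\quad \bx\ge{\bf 0},
\end{equation}
where $A\in\R^{m\times n}$ and $\bb\in\R^m$ are arbitrary. With hyperspectral unmixing and probabilistic Boolean networks in view, Xiao and Bai \cite{XB21} moved this problem to the unit sphere, added an $\ell_1$ penalty, and designed a geometric proximal gradient method for the resulting model. Their main convergence theorem \cite[Theorem 3.9]{XB21} says that the iterates converge to a critical point whenever the regularization parameter is eventually constant.

There are two established routes to theorems of this kind. The first uses the Kurdyka--{\L}ojasiewicz (KL) inequality. Attouch et al.\ \cite{ABS13} and Bolte et al.\ \cite{BST14} combined this inequality with a sufficient decrease estimate and a subgradient bound in order to sum the step lengths, and the proof in \cite{XB21} follows \cite{BST14}. One can shorten its text by quoting \cite[Theorem 2.9]{ABS13}, as Brito et al.\ \cite{BLY26} recently did for unconstrained $\ell_p$ regularized least squares. The summation argument is then inside the quoted theorem. In either form, the KL inequality has to be imported from semialgebraic or subanalytic geometry \cite{BDL07}. We know of no earlier proof of the theorem of Xiao and Bai that avoids it.

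The second route goes back to Ostrowski \cite{O66}; see also \cite[\S14.1]{OR70}. A bounded sequence whose steps tend to zero either converges or has a continuum of accumulation points. Woodworth and Chartrand \cite{WC15} took this route for unconstrained iterative $p$-shrinkage, with a local argument against continua of stationary points. For the related half thresholding algorithm, also unconstrained, see Xu et al.\ \cite{XCXZ12} and Zeng et al.\ \cite{ZLWX14}. The difficulty on this route is to exclude a continuum without any nondegeneracy assumption. Drusvyatskiy et al.\ \cite{DIL16} showed that a semialgebraic function has finitely many critical points after a generic linear perturbation, but the theorem of \cite{XB21} is a statement about all $A$ and $\bb$.

We show that the second route works for all $A$ and $\bb$. On the solution set of the stationarity equations, multiplication by a component of the residual preserves the span of the monomials whose exponents lie in $\{0,1,2\}$. Hence the residual takes finitely many values, and the solutions are finite in number (Lemma \ref{lem:finite}). This lemma is the new ingredient. It replaces the KL inequality, its uniform version, the subgradient bound and the summation of step lengths. Beyond linear algebra and compactness, the proof uses only the Lagrange multiplier rule. The use of a multiplication operator on a finite-dimensional space is a standard device for polynomial systems \cite[Chapter 2]{CLO05}, and the exchange of variables that produces our invariant space is in the spirit of principal pivoting \cite{CPS92}. The remaining steps are standard arguments for descent methods, and we give them in full.

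Our notation is as follows. We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\odot$ for the entrywise product, and $\Sph$ for the unit sphere of $\R^n$. The columns of $A$ are $\ba_1,\ldots,\ba_n$. The function $\chi_{\mathcal D}$ equals $0$ on the set $\mathcal D$ and $+\infty$ elsewhere.

Section \ref{sec2} recalls the model and the method, and Section \ref{sec3} contains the proof. Section \ref{sec4} carries it over to stochastic matrices, and Section \ref{sec5} comments on its scope. The definition of a critical point is recalled in Appendix \ref{app}.

\section{The geometric proximal gradient method}\label{sec2}
The model and the algorithm in this section are those of \cite{XB21}.

\subsection{Reformulation}
The map $\by\mapsto\by\odot\by$ sends $\Sph$ onto the feasible set of \eqref{ls}. Put
\[
\br(\by):=A(\by\odot\by)-\bb=\sum_{i=1}^n y_i^2\ba_i-\bb,\qquad f(\by):=\frac12\|\br(\by)\|^2,
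\]
so that $\partial f/\partial y_i=2y_i\,\ba_i^T\br(\by)$. The regularized problem is to minimize over $\by\in\R^n$ the function
\begin{equation}\label{def:F}
F(\la,\by):=f(\by)+\la\|\by\|_1+\chi_{\Sph}(\by).
\end{equation}

\subsection{The algorithm}
For $\bd\in\Sph$ and $\alpha,\la>0$, the set
\[
P(\bd,\alpha,\la):=\argmin_{\by\in\Sph}\Big\{\langle\nabla f(\bd),\by\rangle+\la\|\by\|_1+\frac1{2\alpha}\|\by-\bd\|^2\Big\}
\]
is nonempty by compactness. An element is available in closed form (\cite[Theorem 3.2]{XB21}; see also \cite[Lemma D.1]{HW19}). We do not need the formula, and we allow any element to be chosen.

\begin{algo}[Xiao and Bai]\label{alg}\mbox{}
\begin{description}
\item[\rm Step 0.] The input consists of $\by^0\in\Sph$, positive numbers $\alpha_0,\la_0,\gamma_1,\gamma_2,\delta_1,\delta_2$, and $\rho_1,\rho_2,\rho_3\in(0,1)$. Start with $k=0$.
\item[\rm Step 1.] Put $(\alpha,\la):=(\alpha_0,\la_k)$ and pick $\overline\by\in P(\by^k,\alpha,\la)$.
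\item[\rm Step 2.] While $F(\la,\overline\by)>F(\la,\by^k)-\frac{\gamma_2}{2}\|\overline\by-\by^k\|^2$, do the following:

(a) put $\alpha:=\max\{\gamma_1,\rho_1\alpha\}$;

(b) if $F(\la,\overline\by)>\delta_1F(\la,\by^k)$, put $\alpha:=\max\{\gamma_1,\rho_2\alpha\}$;

(c) if $|F(\la,\overline\by)-F(\la,\by^k)|<\delta_2F(\la,\by^k)$, put $\la:=\rho_3\la$;

(d) pick a new $\overline\by\in P(\by^k,\alpha,\la)$.
\item[\rm Step 3.] Put $(\by^{k+1},\alpha_{k+1},\la_{k+1}):=(\overline\by,\alpha,\la)$, increase $k$ by one, and return to Step 1.
\end{description}
\end{algo}

Let $\tau:=\min\{\alpha_0,\gamma_1\}$. By construction, for all $k\ge0$,
\begin{gather}
0<\la_{k+1}\le\la_k,\qquad \alpha_{k+1}\ge\tau>0,\qquad \by^{k+1}\in P(\by^k,\alpha_{k+1},\la_{k+1}),\label{p1}\\
F(\la_{k+1},\by^{k+1})+\frac{\gamma_2}{2}\|\by^{k+1}-\by^k\|^2\le F(\la_{k+1},\by^k)\le F(\la_k,\by^k).\label{p2}
\end{gather}
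Nothing else about the algorithm will be used.

\begin{remark}
As in \cite{XB21}, the theorems below concern an infinite sequence produced by the algorithm. Such a sequence exists if $\gamma_1\le1/(L+\gamma_2)$, where $L$ bounds the norm of $\nabla^2f$ on the unit ball. Indeed, comparing $\overline\by$ with $\by^k$ in the subproblem and applying Taylor's formula gives $F(\la,\overline\by)\le F(\la,\by^k)-\frac12(\alpha^{-1}-L)\|\overline\by-\by^k\|^2$. So the loop in Step 2 ends at the latest when $\alpha$ reaches $\gamma_1$.
\end{remark}

\section{Convergence analysis}\label{sec3}
We first prove that the stationarity equations have finitely many solutions. We then check that the accumulation points of the iterates solve these equations, and conclude that there is only one accumulation point.

\subsection{Finiteness of the set of stationary points}
The Lagrange conditions for \eqref{def:F} in the nonzero coordinates of $\by\in\Sph$ say that, for some $\mu\in\R$ depending on $\by$,
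\begin{equation}\label{stat}
2\ba_i^T\br(\by)+\frac{\la}{|y_i|}=\mu\qquad\mbox{whenever } y_i\ne0.
\end{equation}

\begin{lemma}\label{lem:finite}
For all $A$, $\bb$ and $\la>0$, only finitely many $\by\in\Sph$ satisfy \eqref{stat} for some $\mu$.
\end{lemma}

\begin{proof}
Condition \eqref{stat} does not involve the signs of the $y_i$, and a zero coordinate can be deleted together with its column of $A$. There are finitely many supports and sign patterns, so it suffices to prove that the set $Z$ of solutions with all coordinates positive is finite. All functions below are regarded as real functions of $\by\in Z$.

\smallskip
i) \emph{For every $\bc\in\R^m$ and every $S\subseteq[n]$,}
\begin{equation}\label{exch}
\bc^T\br\in\spn\big(\{1\}\cup\{y_i^{-1}: i\in S\}\cup\{y_i^2: i\notin S\}\big).
\end{equation}
Let $W:=\spn\{\ba_i-\ba_j: i,j\in S\}$. By linearity it is enough to treat $\bc\in W$ and $\bc\in W^\perp$. For $i,j\in S$, subtracting two of the equations \eqref{stat} gives
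\[
(\ba_i-\ba_j)^T\br=\frac\la2\,(y_j^{-1}-y_i^{-1}),
\]
which settles the case $\bc\in W$. If $\bc\in W^\perp$, there is a number $\kappa$ with $\bc^T\ba_i=\kappa$ for all $i\in S$, and $\sum_iy_i^2=1$ gives
\[
\bc^T\br=\kappa-\bc^T\bb+\sum_{i\notin S}(\bc^T\ba_i-\kappa)\,y_i^2.
\]

ii) \emph{The residual $\br$ takes finitely many values on $Z$.} Let $h$ be a component of $\br$, and let
\[
V:=\spn\big\{y_1^{p_1}\cdots y_n^{p_n}: p_1,\ldots,p_n\in\{0,1,2\}\big\}.
\]
Given one of these monomials, expand $h$ by \eqref{exch} with $S=\{i:p_i>0\}$. Multiplying the monomial by $y_i^{-1}$ with $i\in S$ lowers a positive exponent by one. Multiplying it by $y_i^2$ with $i\notin S$ turns an exponent $0$ into $2$. In both cases the product lies in $V$, and therefore $hV\subseteq V$. Since $1\in V$ and $\dim V\le3^n$, the functions $1,h,h^2,\ldots,h^{3^n}$ lie in $V$ and are linearly dependent. Thus all values of $h$ are roots of a single nonzero polynomial.

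\smallskip
iii) \emph{The residual $\br$ is injective on $Z$.} If $\by,\bz\in Z$ and $\br(\by)=\br(\bz)$, then \eqref{stat} and $\la>0$ show that $y_i^{-1}-z_i^{-1}$ does not depend on $i$. After interchanging $\by$ and $\bz$ if necessary, we have $0<y_i\le z_i$ for all $i$. Both are unit vectors, so $\by=\bz$.

\smallskip
By ii) and iii), the set $Z$ is finite.
\end{proof}

\subsection{Global convergence of Algorithm \ref{alg}}
By \eqref{p1}, the limit $\la_*:=\lim_k\la_k\ge0$ always exists. The next statement includes \cite[Theorem 3.7]{XB21}.

\begin{theorem}\label{thm:acc}
For any sequence $\{(\by^k,\alpha_k,\la_k)\}$ produced by Algorithm \ref{alg}, we have $\|\by^{k+1}-\by^k\|\to0$. Every accumulation point $\by^*$ of $\{\by^k\}$ is a critical point of $F(\la_*,\cdot)$ and satisfies \eqref{stat} with $\la=\la_*$.
\end{theorem}

\begin{proof}
By \eqref{p2}, the nonnegative sequence $\{F(\la_k,\by^k)\}$ is nonincreasing. Hence it converges, and \eqref{p2} gives $\|\by^{k+1}-\by^k\|\to0$.

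Fix $\by\in\Sph$ and compare it with the minimizer $\by^{k+1}$ in \eqref{p1}. Dropping the quadratic term on the left and using $\alpha_{k+1}\ge\tau$ on the right, we get
\[
\langle\nabla f(\by^k),\by^{k+1}\rangle+\la_{k+1}\|\by^{k+1}\|_1\le\langle\nabla f(\by^k),\by\rangle+\la_{k+1}\|\by\|_1+\frac1{2\tau}\|\by-\by^k\|^2.
\]
Along a subsequence with $\by^k\to\by^*$ we also have $\by^{k+1}\to\by^*$. In the limit,
\[
\phi(\by):=\langle\nabla f(\by^*),\by-\by^*\rangle+\la_*\big(\|\by\|_1-\|\by^*\|_1\big)+\frac1{2\tau}\|\by-\by^*\|^2\ge0\qquad(\by\in\Sph).
\]
The difference $F(\la_*,\by)-F(\la_*,\by^*)$ equals $\phi(\by)+o(\|\by-\by^*\|)$ on $\Sph$ and $+\infty$ off $\Sph$. So $\by^*$ is a critical point, by \eqref{crit}.

Moreover, $\by^*$ minimizes $\phi$ on $\Sph$, because $\phi(\by^*)=0$. If the zero coordinates of $\by^*$ are held at zero, then $\phi$ is smooth near $\by^*$ in the other coordinates. The Lagrange multiplier rule gives $\mu\in\R$ with
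\[
2y_i^*\,\ba_i^T\br(\by^*)+\la_*\sign(y_i^*)=\mu y_i^*\qquad\mbox{whenever } y_i^*\neq0.
\]
Division by $y_i^*$ yields \eqref{stat}.
\end{proof}

We can now prove the main theorem, \cite[Theorem 3.9]{XB21}, by Ostrowski's argument.

\begin{theorem}\label{thm:main}
Suppose that Algorithm \ref{alg} produces a sequence $\{(\by^k,\alpha_k,\la_k)\}$ with $\la_k=\la_*$ for all large $k$. Then $\{\by^k\}$ converges, and its limit is a critical point of $F(\la_*,\cdot)$.
\end{theorem}

\begin{proof}
Every $\la_k$ is positive, so $\la_*>0$. The set $\mathcal L$ of accumulation points of $\{\by^k\}$ is nonempty by compactness, and it is finite by Theorem \ref{thm:acc} and Lemma \ref{lem:finite}. Choose $\epsilon>0$ such that distinct points of $\mathcal L$ are more than $3\epsilon$ apart. For all large $k$ we have $\|\by^{k+1}-\by^k\|<\epsilon$ and, again by compactness, $\|\by^k-\bz^k\|<\epsilon$ for some $\bz^k\in\mathcal L$. Then $\|\bz^{k+1}-\bz^k\|<3\epsilon$, so $\bz^k$ is eventually equal to one point $\by^*$. Every accumulation point lies within $\epsilon$ of $\by^*$ and hence equals $\by^*$. Thus $\by^k\to\by^*$, and $\by^*$ is critical by Theorem \ref{thm:acc}.
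\end{proof}

\section{Extensions}\label{sec4}
In \cite[Section 4]{XB21} the method is also applied to least squares regression over column stochastic matrices and to an inverse eigenvalue problem for row stochastic matrices. Once the entries of the unknown matrix are listed as a vector, both regularized problems have the form \eqref{def:F} with $\Sph$ replaced by a product of spheres
\[
\mathcal M:=\Big\{\by\in\R^n:\ \sum_{i\in J}y_i^2=1\ \mbox{ for all } J\in\mathcal J\Big\}.
\]
Here $\mathcal J$ is a partition of $[n]$, whose blocks correspond to the columns or to the rows.

\begin{theorem}
Replace $\Sph$ by $\mathcal M$ throughout Section \ref{sec2}. Then every accumulation point of $\{\by^k\}$ is a critical point of $F(\la_*,\cdot)$, and $\{\by^k\}$ converges if $\la_k$ is eventually constant.
\end{theorem}

\begin{proof}
The constraint gradients are nonzero and have disjoint supports. So the proof of Theorem \ref{thm:acc} applies, and it gives \eqref{stat} with one multiplier for each block. In part i) of the proof of Lemma \ref{lem:finite}, let $W$ be spanned by those $\ba_i-\ba_j$ for which $i,j\in S$ lie in a common block. The case $\bc\in W$ is as before. For $\bc\in W^\perp$ there are numbers $\kappa_J$ with $\bc^T\ba_i=\kappa_J$ for $i\in S\cap J$, and
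\[
\bc^T\br=-\bc^T\bb+\sum_{J\in\mathcal J}\Big(\kappa_J+\sum_{i\in J\setminus S}(\bc^T\ba_i-\kappa_J)\,y_i^2\Big).
\]
Hence \eqref{exch} holds. Part ii) is unchanged, and part iii) is applied to each block separately. The proof of Theorem \ref{thm:main} then needs no change.
\end{proof}

\section{Concluding remarks}\label{sec5}
The convergence theorem of Xiao and Bai follows, under its original hypotheses, from the finiteness of the set of stationary points. No rank, genericity or second-order condition is involved. The KL argument also yields $\sum_k\|\by^{k+1}-\by^k\|<\infty$ along the way; this is not part of the statement of the theorem, and our proof neither needs nor gives it. Lemma \ref{lem:finite} fails for $\la=0$, as $A=0$ with $n\ge2$ shows. When $\la_k\to0$ we therefore obtain, as \cite{XB21} does, only that all accumulation points are critical.

\appendix
\section{Critical points}\label{app}
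We use the definitions of \cite[Chapter 8]{RW98}, which are also those of \cite{XB21}. Let $G:\R^n\to(-\infty,+\infty]$ be finite at $\by^*$. The Fr\'echet subdifferential $\widehat\partial G(\by^*)$ consists of the vectors $\bv$ for which
\[
G(\by)\ge G(\by^*)+\langle\bv,\by-\by^*\rangle+o(\|\by-\by^*\|)\qquad\mbox{as }\by\to\by^*.
\]
The limiting subdifferential $\partial G(\by^*)$ consists of the limits of vectors $\bv^j\in\widehat\partial G(\bz^j)$ with $\bz^j\to\by^*$ and $G(\bz^j)\to G(\by^*)$. The point $\by^*$ is \emph{critical} if ${\bf 0}\in\partial G(\by^*)$. Constant sequences show that $\widehat\partial G(\by^*)\subseteq\partial G(\by^*)$. In particular, $\by^*$ is critical whenever
\begin{equation}\label{crit}
G(\by)\ge G(\by^*)+o(\|\by-\by^*\|)\qquad\mbox{as }\by\to\by^*.
\end{equation}

\begin{thebibliography}{99}
\bibitem{ABS13} H. Attouch, J. Bolte, and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods, \emph{Math. Program.}, 137 (2013), pp. 91--129.

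\bibitem{BDL07} J. Bolte, A. Daniilidis, and A. Lewis, The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, \emph{SIAM J. Optim.}, 17 (2007), pp. 1205--1223.

\bibitem{BST14} J. Bolte, S. Sabach, and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, \emph{Math. Program.}, 146 (2014), pp. 459--494.

\bibitem{BLY26} J. M. M. Brito, F. Lara, and J. Yuan, A proximal gradient method for nonconvex nonsmooth optimization with applications, arXiv:2610.32750, 2026.

\bibitem{CPS92} R. W. Cottle, J.-S. Pang, and R. E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.

\bibitem{CLO05} D. A. Cox, J. Little, and D. O'Shea, \emph{Using Algebraic Geometry}, 2nd ed., Springer, 2005.

\bibitem{DIL16} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semi-algebraic optimization, arXiv:1504.07694, 2015.

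\bibitem{HW19} W. Huang and K. Wei, Riemannian proximal gradient methods (extended version), arXiv:1909.06065, 2019.

\bibitem{OR70} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, 1970.

\bibitem{O66} A. M. Ostrowski, \emph{Solution of Equations and Systems of Equations}, 2nd ed., Academic Press, 1966.

\bibitem{RW98} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{WC15} J. Woodworth and R. Chartrand, Compressed sensing recovery via nonconvex shrinkage penalties, arXiv:1504.02923, 2015.

\bibitem{XB21} G. Xiao and Z.-J. Bai, A geometric proximal gradient method for sparse least squares regression with probabilistic simplex constraint, arXiv:2107.00809, 2021.

\bibitem{XCXZ12} Z. Xu, X. Chang, F. Xu, and H. Zhang, $L_{1/2}$ regularization: a thresholding representation theory and a fast solver, \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 23 (2012), pp. 1013--1027.

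\bibitem{ZLWX14} J. Zeng, S. Lin, Y. Wang, and Z. Xu, $L_{1/2}$ regularization: convergence of iterative half thresholding algorithm, \emph{IEEE Trans. Signal Process.}, 62 (2014), pp. 2317--2329.
\end{thebibliography}
\end{document}
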